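# KRSPAN: Relative-Error CP Approximation of Any Order via Small Khatri-Rao Spanning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes each step of alternating least squares cheap, but it does not bound the error of the final CP decomposition. For a tensor of order $d$ and target rank $R$, the known algorithms with a relative-error guarantee either output about $(R/\epsilon)^{d-1}$ components or take time exponential in $R$. In this paper we avoid both costs. Our algorithm, KRSPAN, takes an arbitrary tensor and returns a CP decomposition with $\exp(\mathrm{polylog}(dR/\epsilon))$ components, whose error is at most $1+\epsilon$ times that of any tensor of rank $R$. Its running time is quasi-polynomial in $dR/\epsilon$ and polynomial in the input size. There is no additive error, and no assumption on the factors or the noise. The main tool is a stable way of turning the singular values of the unfoldings of a tensor into a small Khatri-Rao product whose column space nearly contains the tensor.

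## 1 Introduction

The CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of rank-one tensors. It is most attractive at high order, where $R$ components describe $n^d$ entries with $dnR$ numbers. It is also hard to fit: components can be nearly collinear, they can cancel, and a best approximation need not exist [11].

Cheng, Peng, Perros and Liu [8] showed that a step of alternating least squares (ALS) can be approximated in sublinear time by sampling rows of a Khatri-Rao product. They contrasted this step-by-step use of randomness with global methods, whose cost they put at $(R/\epsilon)^d$. Their guarantee concerns one step. A global guarantee came later from Song, Woodruff and Zhong [20], and it has the predicted cost: relative error $1+\epsilon$ with $O((R/\epsilon)^{d-1})$ components. The exponent arises because a subspace is chosen for each mode and all products of basis vectors are kept.

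We show that a global guarantee does not need this exponent. For every tensor $\mathcal T$ we compute $\widehat{\mathcal T}$ with

$$\|\mathcal T-\widehat{\mathcal T}\|\le(1+\epsilon)\inf_{\operatorname{rank}\mathcal L\le R}\|\mathcal T-\mathcal L\|,\qquad \operatorname{rank}\widehat{\mathcal T}\le\exp\big(C\log^C(2dR/\epsilon)\big),$$

where $C$ is an absolute constant. The difficulty is that the optimal error can be any fraction of $\|\mathcal T\|$, however small, while the number of components may not depend on that fraction. The contributions are the following.

1. We show that a tensor whose unfoldings are close to rank $R$ is close to a sum of terms in which a whole block of modes has rank one (Theorem 3.2).
2. We deduce an Eckart-Young type bound. At quasi-polynomial rank, the CP error is at most a quasi-polynomial multiple of the largest rank-$R$ error of an unfolding (Theorem 4.1).
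3. We reduce the approximation factor to $1+\epsilon$ by sampling further components (Theorem 4.3).

Section 2 fixes notation. Section 3 proves the structural result, and Section 4 gives the algorithm and its guarantee. Section 5 covers earlier work and Section 6 discusses limitations.

## 2 Notation and Background

Tensors lie in $(\mathbb C^n)^{\otimes d}$; real tensors are treated in Section 4.4. We write $\|\cdot\|$ for the Euclidean norm of a tensor or linear functional, and for the operator norm of a map.

**Unfoldings** For a set $S$ of modes, $\mathcal T_{(S)}$ is the matricization with the modes of $S$ as rows. Define

$$\operatorname{tail}_R(\mathcal T)=\max_S\min_{\operatorname{rank}\mathbf X\le R}\|\mathcal T_{(S)}-\mathbf X\|_F.$$

This function is 1-Lipschitz. Contracting a set of modes with any unit functional increases neither the norm nor the tail. If the modes are split into $k$ groups, projecting each group onto its top $R$ singular vectors changes $\mathcal T$ by at most $\sqrt k\operatorname{tail}_R(\mathcal T)$. This is the truncated HOSVD [10].

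**CP Approximation** We compete with the benchmark

$$\mathrm{OPT}_R(\mathcal T)=\min\{\|\mathcal T-\mathcal L\|:\operatorname{tail}_R(\mathcal L)=0\}.$$

It is at least $\operatorname{tail}_R(\mathcal T)$ and at most the error of any tensor of CP rank $R$. A set of rank-one tensors is the set of columns of a Khatri-Rao product, and projecting onto its span gives a CP decomposition.

The spectral norm $\|\mathcal Y\|_\sigma$ is the largest modulus of an inner product with a unit rank-one tensor. The nuclear norm $\|\mathcal L\|_*$ is the least total norm of rank-one tensors that sum to $\mathcal L$. Thus $|\langle\mathcal Y,\mathcal L\rangle|\le\|\mathcal Y\|_\sigma\|\mathcal L\|_*$.

**Asymptotics** "Polylog" means at most $C\log^C(2dnR)$ for an absolute constant $C$. We write $a\lesssim b$ for $a\le\exp(\text{polylog})\,b$, and $O^*(b)$ for an object of norm $\lesssim b$. A product of polylog many such factors is again such a factor.

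**Model of Computation** We use exact real arithmetic with real powers, Gaussian sampling and singular value decompositions (SVDs). The input is a sum of $\operatorname{nnz}(\mathcal T)$ rank-one terms. Its contractions, and the singular vectors of its unfoldings, are weighted sums of the same terms restricted to fewer modes. They are computed in polynomial time from entrywise products of Gram matrices, as in ALS. An algorithm is *efficient* if its time is $\lesssim$ a polynomial in the input size.

We use two facts.

**Fact 2.1.** *Let $p$ be a multilinear map with $k$ arguments, each of dimension at most $D$. Let $\|p\|$ be its maximum norm on unit vectors. For independent uniform unit vectors $a_i$ and $0<t<1$, we have $\|p(a_1,\dots,a_k)\|\ge(t/kD)^{k/2}\|p\|$ with probability at least $1-t$.*

To see this, replace the maximizing arguments one at a time and use $\Pr[|\langle v,a\rangle|^2<x]\le Dx$ for a unit vector $v$.

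**Fact 2.2** (Christandl, Schuch and Winter [9, Section IV]). *Let $\psi\in(\wedge^2\mathbb C^D)^{\otimes k}$ be a unit vector, viewed as a $D^k\times D^k$ matrix. Then $\operatorname{tr}(\psi\psi^*)^2\le(3/4)^k$. In particular $|\langle\psi,\phi\otimes\phi'\rangle|^2\le(3/4)^{k/2}$ for unit $\phi,\phi'\in(\mathbb C^D)^{\otimes k}$.*

## 3 Rank-One Spanning Sets for Blocks of Modes

**Definition 3.1** (Cover). *Let $Z$ be a finite set of rank-one tensors. An orthogonal projector $\mathbf P$ is an $\eta$-cover of $Z$ if $\|(\mathbf I-\mathbf P)v\|\le\eta\|v\|$ for every rank-one $v\in\operatorname{span}Z$.*

**Theorem 3.2** (Block Peeling). *There are an integer $K$ and a number $c>0$, depending only on $R$, with $K$ and $1/c$ polylog, such that the following holds. Given $\mathcal T$, $R$ and a partition of the modes into $K$ nonempty blocks, an efficient randomized algorithm finds a set $Z_j$ of $\lesssim1$ rank-one tensors on each block $j$. Suppose $\|\mathcal T\|\le1$ and $\operatorname{tail}_R(\mathcal T)\le\eta$, where $0<\eta\le1$. Then with probability at least $1/2$, all $\eta$-covers $\mathbf P_j$ of the sets $Z_j$ satisfy*

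$$\Big\|\bigotimes_{j=1}^K(\mathbf I-\mathbf P_j)\,\mathcal T\Big\|\lesssim\eta^c.$$

The algorithm is not given $\eta$. Its idea comes from decomposing a tensor by the eigenvectors of a matrix pencil. Eigenvectors can be missing or ill conditioned, so we use $O(\log R)$ pencils at once and replace eigenprojections by regularized resolvents. Sections 3.2 and 3.3 show that the parts of $\mathcal T$ selected by these resolvents are nearly of the required form. Section 3.4 recovers $\mathcal T$ from them by an integral.

With $C_0$ a large absolute constant, set

$$q=\lceil4\log_2R\rceil+C_0,\quad \ell=54q+4,\quad m=11q\ell,\quad w=m^3,\quad N=100w,$$

$$c_0=\frac1{128Nq(4\ell+9)},\qquad L=2q+\frac{2(4q+1)}{c_0},\qquad K=\Big\lceil\frac{N(q+2mL)}m\Big\rceil.$$

All of these, and $1/c_0$, are bounded by polynomials in $q$. We use three scales,

$$\eta_1=\eta^{1/K},\qquad\tau=\eta_1^{1/(4L+9)},\qquad\tau_1=\tau^{1/(4\ell+9)},$$

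and prove the theorem with $\eta^c=\tau$. The conclusion is trivial if $\eta\gtrsim1$. We may therefore assume that the quantities of the form $O^*(\eta^{1/\text{polylog}})$ below are as small as needed.

Replace $\mathcal T$ by its truncated HOSVD on the blocks. This changes $\mathcal T$ by at most $\sqrt K\eta$ and multiplies $\eta$ by at most $1+\sqrt K$. Now $\mathcal T\in V_1\otimes\dots\otimes V_K$ with $\dim V_j\le R$, and we may assume $\mathcal T\ne0$. Fix an orthonormal basis of each $V_j$. For a set $J$ of blocks, $V_J=\bigotimes_{j\in J}V_j$ has dimension $\lesssim1$.

### 3.1 Compressed Contractions and Filters

We first represent contractions of $\mathcal T$ by small matrices that nearly commute.

**Lemma 3.3.** *There are spaces $M_S$ of dimension at most $R$, for $S\subseteq[K]$, with $M_\emptyset=M_{[K]}=\mathbb C$. For $J$ disjoint from $S$ and a functional $x$ on $V_J$, there is a map $\hat x:M_S\to M_{S\cup J}$, linear in $x$. They have these properties.*

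*(a) For unit $x,y$ on disjoint sets, $\|\hat x\|\lesssim1$ and $\hat y\hat x=\widehat{x\otimes y}+O^*(\eta_1)$. If $J=[K]$, then $\hat x=x(\mathcal T)$.*

*(b) Let $J\ne\emptyset$ and $g\in V_J$. Suppose $x\mapsto x(g)$ is a linear combination of matrix entries of $\hat x$, over various $S$, with coefficients $O^*(1)$. Then $\operatorname{tail}_R(g)\lesssim\eta_1$, where the tail is over all sets of modes.*

*Proof.* For $J=\emptyset$, let scalars act as scalars. Otherwise write the SVDs across $S$ and $S'=S\cup J$ as

$$\mathcal T=\sum_\alpha s_\alpha u_\alpha\otimes v_\alpha=\sum_\beta s'_\beta u'_\beta\otimes v'_\beta,$$

with positive singular values in decreasing order. Contracting $v_\alpha$ with $x$ gives $\sum_\beta x_{\beta\alpha}v'_\beta$, where

$$s_\alpha x_{\beta\alpha}=\mathcal T(\bar u_\alpha,x,\bar v'_\beta)=s'_\beta\,u'_\beta(\bar u_\alpha,x).$$

So the matrices $(x_{\beta\alpha})$ and $(s_\alpha x_{\beta\alpha}/s'_\beta)$ both have norm at most $\|x\|$. With $\theta=|S|/K$ and $\theta'=|S'|/K$, put

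$$\hat x_{\beta\alpha}=s_\alpha^{1-\theta}\,x_{\beta\alpha}\,(s'_\beta)^{\theta'-1}.$$

These matrices compose exactly, and give $x(\mathcal T)$ when $J=[K]$. Since $\theta'-\theta\ge1/K$ and all singular values are at most 1,

$$|\hat x_{\beta\alpha}|\le\big(|x_{\beta\alpha}|+|s_\alpha x_{\beta\alpha}/s'_\beta|\big)\min(s_\alpha,s'_\beta)^{1/K}.\tag{1}$$

For unit $x$, every row and column therefore has norm at most 2, and its part beyond index $R$ has norm at most $2\eta_1$. Keeping only indices up to $R$ gives (a).

For (b), the entries with $\min(s_\alpha,s'_\beta)<\eta$ contribute $O^*(\eta_1)$ by (1). Each other entry equals $s_\alpha^{-\theta}(s'_\beta)^{\theta'-1}\mathcal T(\bar u_\alpha,x,\bar v'_\beta)$. Together these form one contraction of $\mathcal T$, along the complement of $J$, by a functional of norm $\lesssim\eta^{1/K-1}$. Its tail is $\lesssim\eta_1$. $\square$

**Formal Complexes** Introduce a symbol $[S]$ for each set of blocks. A morphism $[S]\to[S']$ is a functional on $V_{S'\setminus S}$ if $S\subseteq S'$, and is zero otherwise. Composition is the tensor product of functionals. Matrices of morphisms define complexes, chain maps and homotopies in the usual way. Complexes on disjoint sets of blocks have a tensor product, with $[S]\otimes[S']=[S\cup S']$ and the usual signs. For a functional $x$ on $V_S$, write

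$$C(x)=\big([\emptyset]\xrightarrow{\,x\,}[S]\big),\quad\text{in degrees }-1,0.$$

Let $W$ be a set of blocks that a complex does not use. The *realization at $W$* replaces $[S]$ by $M_{W\cup S}$, $x$ by $\hat x$, and direct sums by orthogonal sums. We also use two copies of each block, marked by subscripts 1 and 2. The symbol $[S_1S'_2]$ is then realized as $M_{W\cup S}\otimes M_{W\cup S'}$.

All our complexes have $\lesssim1$ summands and morphisms of norm $\lesssim1$. By Lemma 3.3(a), formal identities hold after realization up to $O^*(\eta_1)$. Contraction on unused blocks commutes with realized morphisms up to the same error.

**Filters** For a realized differential $D$ and a scale $0<t\le1$, define

$$\Delta=DD^*+D^*D,\qquad\rho=t^2(\Delta+t^2)^{-1},\qquad h=D^*(\Delta+t^2)^{-1}.$$

We call $\rho$ the *filter* at scale $t$. Since $D\Delta-\Delta D=D^2D^*-D^*D^2=O^*(\eta_1)$,

$$\|\rho\|\le1,\qquad\|D\rho\|,\|\rho D\|\le t,\qquad Dh+hD=1-\rho+O^*(\eta_1t^{-4}).\tag{2}$$

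The next lemma says that a long product of maps, each small between filters, is nearly null-homotopic. We apply it once to finite-dimensional spaces, and once to smooth sections of bundles with supremum norms.

**Lemma 3.4.** *Let $E_0,\dots,E_p$ be graded spaces, each with a second grading by a level in $\{0,\dots,k\}$. Let $\nabla_i=D_i+\partial_i$ have degree one, where $D_i$ is a realized differential that preserves levels and $\partial_i$ raises levels. Let $\rho_i,h_i$ be formed from $D_i$ at scale $t$. Let $F_i:E_{i-1}\to E_i$ preserve both gradings, with $\|F_i\|\lesssim1$. Assume that*

- *$\nabla_i^2$ and $\nabla_iF_i-F_i\nabla_{i-1}$ are $O^*(\eta_1)$;*
- *$e_i=\partial_ih_i+h_i\partial_i$ is $O^*(t^{-4})$;*
- *$\|\rho_iF_i\rho_{i-1}\|\lesssim\gamma$, where $\gamma\le1$;*
- *$2k\le p\le$ polylog, and $\eta_1\le t^{4p+9}$.*

*Then there is $H=O^*(t^{-4p-2})$ with*

$$F_p\cdots F_1=\nabla H+H\nabla+O^*\big(t+t^{-4k}\gamma^{p/2-k}\big).$$

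*Proof.* Put $\psi_i=1-\nabla_ih_i-h_i\nabla_i$. By (2), $\psi_i=\rho_i-e_i+O^*(\eta_1t^{-4})$. Also $\nabla\psi_i-\psi_i\nabla=h_i\nabla^2-\nabla^2h_i=O^*(\eta_1t^{-2})$. Define

$$H=\sum_{i=0}^pF_p\cdots F_{i+1}\,h_i\,F_i\psi_{i-1}\cdots F_1\psi_0.$$

Telescoping, and moving $\nabla$ to the two ends, gives

$$F_p\cdots F_1-\psi_pF_p\psi_{p-1}\cdots F_1\psi_0=\nabla H+H\nabla+O^*(t).$$

In the second product, replace each $\psi_i$ by $\rho_i-e_i$ at cost $O^*(t)$, and expand. Each $e_i$ raises the level, so a nonzero term contains at most $k$ of them. The factors $\psi_iF_i\psi_{i-1}$ with $i$ odd are disjoint. Hence at least $p/2-k$ of them appear as $\rho_iF_i\rho_{i-1}$, which gives the bound. $\square$

### 3.2 Random Pencils

Give each block an independent uniform label from $[q]\cup([L]\times[2m])$. Let $Q_r$ be the set of blocks with label $r$. The *run* $J_i$ is the set of blocks with a label $(i,\cdot)$, and the second coordinate defines a map $\omega:J_i\to[2m]$. The sets $\omega^{-1}(l)$ with $l\le m$ are the *cells* of the run. Arrange them into $\ell$ groups, each with 11 cells of every colour $r\in[q]$. Cells are used only in the analysis.

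Choose independent uniform unit functionals $a_r,b_r$ on $V_{Q_r}$. For unit vectors $\sigma_1,\dots,\sigma_q\in\mathbb C^2$, form the Koszul complex

$$\mathcal K(\sigma)=\bigotimes_{r=1}^qC(u_r),\qquad u_r=\sigma_{r0}a_r+\sigma_{r1}b_r.$$

Let $\rho_i(\sigma)$ be the filter at scale $\tau$ of its realization at $J_1\cup\dots\cup J_i$. A *filtered slice* of run $i$ is a tensor $g\in V_{J_i}$ for which $x(g)$ is one fixed matrix entry of $\rho_i(\sigma)\,\hat x\,\rho_{i-1}(\sigma)$. By Lemma 3.3,

$$\|g\|\lesssim1,\qquad\operatorname{tail}_R(g)\lesssim\eta_1.\tag{3}$$

We must control these slices for all $\sigma$ at once. We do so through finitely many complexes that do not depend on $\sigma$. For a pair $a,b$ on $V_S$, write $a\wedge b=a_1b_2-b_1a_2$, a functional on two copies of $S$. The three *types* attached to the pair are

$$C(a\wedge b),\qquad C(a_1),\qquad C(a_1)\otimes[S_2].$$

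**Lemma 3.5.** *Fix a run, one of its groups, and a type for each pair $(a_r,b_r)$. Let $W$ consist of the earlier runs and the earlier groups of this run. Realize the tensor product of the $q$ types at $W$, and at the union of $W$ with the group. Let $\rho,\rho'$ be the two filters at scale $\tau_1$. With probability at least $1-2R^26^{-q}$,*

$$\|\rho'\hat x\rho\|\lesssim\tau_1^{1/2}$$

*for every $x=\bigotimes(a\wedge b)$ formed from one pair of unit functionals on each cell of the group.*

*Proof.* Give each cell its own random pair. Each colour $r$ now has twelve sets with pairs, one of them $Q_r$. Permuting the twelve, separately for each colour, preserves their joint distribution with $W$. So we may fix $W$, the sets and the pairs, and regard $Q=(Q_r)$ as a uniform choice among $12^q$ transversals.

Fix a colour and index its sets by $l\in[12]$. Let $x_l$ be the functional $a\wedge b$ of set $l$ for the first type, and its functional $a_1$ for the other two. Put $x=\bigotimes_lx_l$ and $x^l=\bigotimes_{k\ne l}x_k$, and let $X^l$ be the set on which $x^l$ acts. There are chain maps

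$$\alpha_l=(1,x^l):C(x_l)\to C(x),\qquad\beta_l=(x^l,1):C(x)\to[X^l]\otimes C(x_l).$$

The composite $\beta_l\alpha_l$ is contraction with $x^l$. For $k\ne l$, the composite $\beta_k\alpha_l$ is null-homotopic, with homotopy $\bigotimes_{j\ne k,l}x_j$.

Let $b^l$ be the product of the functionals $b_2$ over the sets other than $l$. For the second type, tensor $\beta_l$ with $b^l$. For the third type, tensor $\alpha_l$ with $b^l$, and tensor $\beta_l$ with the identity of the symbol of all twelve second copies. In each case the middle complex has two terms and does not depend on $l$.

Tensoring over the colours gives maps $\alpha_Q,\beta_Q$ through a single complex, whose realization has dimension at most $2^qR^2$. The composite $\beta_{Q'}\alpha_Q$ is null-homotopic when $Q'\ne Q$. The composite $\beta_Q\alpha_Q$ is contraction with a functional $x_Q$. This is the product over the sets outside $Q$ of $a\wedge b$ or $a_1b_2$, according to type.

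Call $Q$ bad if $\|\rho'\hat x_Q\rho\|>\tau_1^{1/2}$. For each bad $Q$, take unit $z,\lambda$ attaining this norm, and put $z_Q=\rho z$ and $\lambda_Q=\lambda\rho'$. Consider the matrix $(\lambda_{Q'}\hat\beta_{Q'}\hat\alpha_Qz_Q)$ indexed by bad transversals. Its diagonal entries have modulus at least $\tau_1^{1/2}-O^*(\eta_1)$. Its other entries are $O^*(\tau_1)$ by (2). It has at most $12^q\lesssim1$ rows, so it is diagonally dominant and invertible. Its rank is at most $2^qR^2$. Hence $Q$ is bad with probability at most $R^26^{-q}$.

Finally, $\rho'\hat x_Q\rho$ is multilinear in the pairs on the cells, and the filters do not depend on those pairs. By Fact 2.1 with $t=1/2$, its maximum over all unit pairs is $\lesssim\tau_1^{1/2}$, except with probability $2R^26^{-q}$. Each $a\wedge b$ is a difference of two functionals of the form $a_1b_2$, so the lemma follows. $\square$

For $\omega:J_i\to[2m]$, let $\Lambda_\omega$ be the orthogonal projector on $V_{J_i}\otimes V_{J_i}$ that antisymmetrizes the two copies of each of the $m$ cells.

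**Lemma 3.6.** *With probability at least $1/2$ over the sets $Q_r,J_i$ and the pairs $(a_r,b_r)$, every run has the following properties. First, $N\le|J_i|\le4N$. Second, for at least half of the maps $\omega:J_i\to[2m]$, every filtered slice $g$ of the run satisfies*

$$\|\Lambda_\omega(g\otimes g)\|\lesssim\tau_1.$$

*Proof.* Call $\omega$ good if the conclusion of Lemma 3.5 holds for all $\ell$ groups and all $3^q$ choices of types. By Markov's inequality, the probability that some run has fewer than half of its maps good is at most $4L\ell R^22^{-q}\le1/4$. A run has expected size between $2N$ and $2N+1$, so by Chernoff's bound the size condition fails with probability at most $1/4$. It remains to prove the bound for good $\omega$.

Fix one pair $(a,b)$ on $S$, and a unit $\sigma\in\mathbb C^2$. Put $u=\sigma_0a+\sigma_1b$ and $u'=-\bar\sigma_1a+\bar\sigma_0b$, so that $u\wedge u'=a\wedge b$. Consider

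$$G(u)=C(u_1)\otimes C(u_2)=\Big([\emptyset]\xrightarrow{(u_1,u_2)^\top}[S_1]\oplus[S_2]\xrightarrow{(-u_2,u_1)}[S_1S_2]\Big).$$

There is a chain map $\iota_u:C(a\wedge b)\to G(u)$, equal to $(u'_1,u'_2)^\top$ in degree $-1$ and to the identity in degree 0. Cancelling that identity in the cone of $\iota_u$ leaves

$$[\emptyset]^{\oplus2}\longrightarrow[S_1]\oplus[S_2]\quad\text{with matrix}\quad\begin{pmatrix}u_1&u'_1\\u_2&u'_2\end{pmatrix}.$$

Up to a unitary change of basis in the source, this complex does not depend on $\sigma$. So $\operatorname{cone}(\iota_u)$ is homotopy equivalent to $\operatorname{cone}(\iota_a)$. It follows that $G(u)$ is homotopy equivalent to the cone of a map $\operatorname{cone}(\iota_a)[-1]\to C(a\wedge b)$.

That cone has a block triangular differential with four diagonal blocks. Up to shifts, they are $C(a\wedge b)$ twice, and the two pieces $C(a_1)$ and $C(a_1)\otimes[S_2]$ of $G(a)$. The equivalences and homotopies are given by fixed formulas in $a,b,\sigma,\bar\sigma$, so they have norm $O(1)$.

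Tensoring over the colours shows that $\mathcal K(\sigma)_1\otimes\mathcal K(\sigma)_2$ is homotopy equivalent to a complex with levels $0,\dots,3q$ and differential $D+\partial$. Here $\partial$ raises the level, and $D$ is a direct sum of shifts of the complexes in Lemma 3.5.

Let $F_1,\dots,F_\ell$ be contractions of the successive groups with functionals $\bigotimes(a\wedge b)$. Apply Lemma 3.4 with $p=\ell$, $k=3q$, $t=\tau_1$ and $\gamma=\tau_1^{1/2}$, and transfer the result through the equivalence. On the realization of $\mathcal K(\sigma)_1\otimes\mathcal K(\sigma)_2$, with differential $\nabla$, this gives

$$F_\ell\cdots F_1=\nabla H+H\nabla+O^*(\tau_1),\qquad H=O^*(\tau_1^{-4\ell-2}).$$

Write $x(g)=\lambda\hat xz$, where $z$ is a column of $\rho_{i-1}(\sigma)$ and $\lambda$ is a row of $\rho_i(\sigma)$. Apply the identity above to $z\otimes z$. Then contract the rest of the run with any unit product functional, and apply $\lambda\otimes\lambda$. By (2), the two terms containing $H$ are $O^*(\tau\tau_1^{-4\ell-2})=O^*(\tau_1)$. So all these functionals are $O^*(\tau_1)$ on $g\otimes g$. Up to scaling they include an orthonormal basis of functionals for the range of $\Lambda_\omega$, which has dimension $\lesssim1$. $\square$

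### 3.3 From Filtered Slices to Rank-One Tensors

Given unit vectors $v_j\in V_j$ for $j\in J$, decompose $g\in V_J$ as $\sum_{I\subseteq J}g_I$. The component $g_I$ is orthogonal to $v_j$ in the blocks $j\in I$, and parallel to $v_j$ in the others. Put $w'=16(w+1)$.

**Lemma 3.7.** *Let $g\in V_J$ be a unit tensor, with $N\le|J|\le4N$, and let $0<\xi<2^{-m}/(2|J|)$. Suppose $\|\Lambda_\omega(g\otimes g)\|\le\xi$ for at least half of the maps $\omega:J\to[2m]$. Then there are unit vectors $v_j$ and a number $\delta$, with $\xi\le\delta^{16|J|}\le e^2\xi$, such that*

$$\|g_I\|\le\delta^{2|I|-w'}\qquad\text{for all }I\subseteq J.$$

*Proof.* For a unit $f\in V_J$, let $\mu_j(f)$ be the largest eigenvalue of the Gram matrix $\Gamma_j$ of its unfolding along block $j$. We first prove the following claim: if $\|\Lambda_\omega(f\otimes f)\|^2\le\xi$ for at least half of the maps $\omega$, then

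$$\sum_j(1-\mu_j(f))\le2(w+1).\tag{4}$$

Let $\nu(I)$ be the squared norm of the part of $f\otimes f$ that is antisymmetric in the blocks of $I$ and symmetric in the others. Then $\nu$ is a probability distribution, and

$$\nu\{I\ni j\}=(1-\operatorname{tr}\Gamma_j^2)/2\ge(1-\mu_j(f))/2.$$

Expanding $f$ in an orthonormal basis outside $I$ and applying Fact 2.2 gives $\nu(I)\le(3/4)^{|I|/2}$. Say that $\omega$ *catches* $I$ if $I$ meets every cell in an odd number of blocks. Then $\|\Lambda_\omega(f\otimes f)\|^2$ is the $\nu$-mass caught by $\omega$.

Suppose that $\nu\{|I|\ge w\}\ge1/|J|$. Let $\nu'$ be $\nu$ conditioned on this event, and let $Y$ be the $\nu'$-mass caught by a uniform $\omega$. Expand the indicator of catching in the characters of $\mathbb F_2^m$. For the character indexed by $A\subseteq[m]$, each block of $I$ contributes a factor of mean $1-|A|/m$. Hence $\mathbb EY\ge2^{-m}-e^{-10m}$.

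Now let $I,I'$ have sizes at least $w$ and differ in at least $20m^2$ blocks. At least two of $I\setminus I'$, $I'\setminus I$ and $I\cap I'$ have size at least $10m^2$. For $(A,A')\ne(\emptyset,\emptyset)$, at least two of the corresponding sets $A$, $A'$ and $A\triangle A'$ are nonempty. So every nontrivial character has mean at most $e^{-10m}$, and both sets are caught with probability at most $4^{-m}+e^{-10m}$. The remaining pairs have $\nu'\times\nu'$-mass at most

$$|J|^{20m^2+1}(3/4)^{w/2}\le4^{-m}/100.$$

Thus $\operatorname{Var}Y\le4^{-m}/50$. By Chebyshev's inequality, $Y\ge2^{-m}/2$ with probability at least $0.9$. This contradicts the hypothesis of the claim. So $\nu\{|I|\ge w\}<1/|J|$, which gives $\mathbb E_\nu|I|\le w+1$ and proves (4).

We now rescale $g$ repeatedly. Let $\beta=1/(2|J|)$, and let $t$ be the largest multiple of $\beta$ not exceeding $\ln(1/\xi)/(4|J|)$. In each of $t/\beta$ steps, apply to every block the map that fixes a top eigenvector of its current Gram matrix and multiplies the orthogonal complement by $e^\beta$.

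Let $\mathbf A=\bigotimes_j\mathbf A_j$ be the accumulated map. The projector $\Lambda_\omega$ commutes with $\mathbf A\otimes\mathbf A$. Also $\|\mathbf A\|^2\le\xi^{-1/2}$ and $\|\mathbf Ag\|\ge1$. So the claim applies to $\mathbf Ag/\|\mathbf Ag\|$ at every step.

One step multiplies the squared norm by $\mathbb Ee^{2\beta X}$. Here $X\le|J|$ counts the blocks orthogonal to their top eigenvectors, distributed according to squared norms. By (4),

$$\mathbb Ee^{2\beta X}\le1+4\beta\,\mathbb EX\le e^{8\beta(w+1)}.$$

So in the end $\|\mathbf Ag\|\le e^{4(w+1)t}$.

The singular values of $\mathbf A_j$ lie in $[1,e^t]$ and have product $e^{(\dim V_j-1)t}$. All but the smallest are therefore at least $e^{t/2}$. Let $v_j$ be a right singular vector for the smallest. Then $e^{|I|t/2}\|g_I\|\le\|\mathbf Ag\|$, and we take $\delta=e^{-t/4}$. $\square$

**The Sets $Z_j$** For blocks outside the runs, take $Z_j=\emptyset$. For $j\in J_i$, consider the following family of tensors.

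1. Take a filtered slice $g$ of run $i$.
2. Contract each other block of the run with a functional that has at most two nonzero coordinates. Call the result $\phi\in V_j$.
3. Let $a$ be the first $n$ coordinates of a tensor product of $\lceil\log_2 2n\rceil$ vectors in $\mathbb C^2$.
4. Form the rank-one tensor $\bigotimes_k\big(\phi_{(k)}\phi_{(k)}^*a\big)$, where $k$ ranges over the modes of block $j$.

Replace each filter by the adjugate of $\Delta+\tau^2$, which only rescales the result, and treat $\sigma$ and $\tau$ as free variables. There are $\lesssim1$ choices of matrix entry and of supports. For each choice, the tensor in step 4 is a polynomial of degree $\lesssim1$ in polylog many real variables.

Let $Z_j$ consist of the nonzero values of these polynomials on an integer grid whose side exceeds the degree. Then $|Z_j|\lesssim1$, and $Z_j$ is computed efficiently without knowing $\eta$. By interpolation, its span contains the whole family.

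**Lemma 3.8.** *In the event of Lemma 3.6, let $\mathbf P_j$ be $\eta$-covers of the sets $Z_j$. Then every filtered slice $g$ of every run $J$ satisfies $\|\bigotimes_{j\in J}(\mathbf I-\mathbf P_j)g\|\lesssim\tau^{c_0}$.*

*Proof.* This is clear if $\|g\|\le\tau_1^{1/4}$. Otherwise normalize $g$. By (3) and Lemma 3.6, Lemma 3.7 applies with some $\xi$ such that $\tau_1^{1/2}\le\xi\lesssim\tau_1^{1/2}$ and $\operatorname{tail}_R(g)\le\xi$. Put $\delta'=\delta^{1/q}$, so that $\eta\le\delta'\lesssim\tau^{c_0}$.

Choose $I_0$ to maximize $\|g_I\|\delta^{-|I|}$. The maximum is at least $2^{-|J|/2}$ and at most $\delta^{|I_0|-w'}$. Hence $|I_0|\le w'$ and $\|g_{I_0}\|\gtrsim\delta^{w'}$. By maximality, $\|g_I\|\le\delta\|g_{I_0}\|$ whenever $I\supsetneq I_0$.

For $j\in I_0$, let $\alpha$ index a largest coordinate of $v_j$. The functionals $e_\beta^*-(v_{j\beta}/v_{j\alpha})e_\alpha^*$, for $\beta\ne\alpha$, vanish on $v_j$. Together they define a map that does not shrink vectors orthogonal to $v_j$. So contracting each block of $I_0$ with a suitable one of them turns $g$ into

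$$\gamma\Big(\bigotimes_{j\notin I_0}v_j+O^*(\delta)\Big),\qquad|\gamma|\gtrsim\|g_{I_0}\|.\tag{5}$$

It follows that $\operatorname{tail}_R(\bigotimes_{j\notin I_0}v_j)\lesssim\xi\delta^{-w'}+\delta\lesssim\delta$.

Let $\kappa_j$ be the largest second singular value among the single-mode unfoldings of $v_j$. Take any $q$ blocks outside $I_0$, and unfold along the maximizing mode of each. This unfolding has $2^q>R$ singular values that are at least the product of the $\kappa_j$. That product is therefore $\lesssim\delta$. So all but at most $q$ of the blocks outside $I_0$ have $\kappa_j\lesssim\delta'$. Call these blocks good. By the truncated HOSVD, a good block has $v_j=\bigotimes_ky_k+O^*(\delta')$ for some unit vectors $y_k$.

Fix a good block $j$. In (5), contract each other remaining block $j'$ with the largest coordinate of $v_{j'}$. The result $\phi$ is a nonzero multiple of $v_j+O^*(\delta)$. By Fact 2.1 with $t=1/(2d)$, there is a vector $a$ as in step 3 with $\|a\|\le1$ and $|\langle y_k,a\rangle|\gtrsim1$ for all $k$. The tensor in step 4 is then a nonzero multiple of $v_j+O^*(\delta')$. It has rank one and lies in $\operatorname{span}Z_j$, so $\|(\mathbf I-\mathbf P_j)v_j\|\lesssim\delta'$.

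Finally, consider each component $g_I$. If $|I|>w'$, then $\|g_I\|\le\delta$. If $|I|\le w'$, some good block lies outside $I$, because $N>2w'+q$. In both cases $\bigotimes_j(\mathbf I-\mathbf P_j)g_I=O^*(\delta')$. Summing over $I$ proves the lemma. $\square$

### 3.4 Proof of the Block Peeling Theorem

Assume the event of Lemma 3.6. Since $\dim V_{[K]}\lesssim1$, it suffices to show that $|f(\mathcal T)|\lesssim\tau$ for $f=\bigotimes_jf_j$, where each $f_j$ is a unit functional composed with $\mathbf I-\mathbf P_j$ and restricted to $V_j$.

The complexes $\mathcal K(\sigma)$ are the fibres of a complex of Hermitian holomorphic bundles on $(\mathbb P^1)^q$. Its $r$-th factor is $[\emptyset]\otimes\mathcal O(-1)\to[Q_r]$, where $\mathcal O(-1)$ is the tautological line bundle. Let $E_i$ be the space of smooth antiholomorphic forms with values in the realization at $J_1\cup\dots\cup J_i$. Take $\nabla=D+\bar\partial$ with the total-complex signs, and let the level be the form degree, which is at most $q$. Let $F_i$ be contraction with $\bigotimes_{j\in J_i}f_j$.

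The maps $D$ and $F_i$ are holomorphic, so $\nabla^2=D^2$ and $\nabla F_i-F_i\nabla=DF_i-F_iD$. Both are $O^*(\eta_1)$. The operator $e_i$ is multiplication by the form $\bar\partial h_i$, which is $O^*(\tau^{-4})$ by differentiating the resolvent. Lemma 3.8 gives $\|\rho_iF_i\rho_{i-1}\|\lesssim\tau^{c_0}$ at every point. So Lemma 3.4 applies with $p=L$, $k=q$, $t=\tau$ and $\gamma=\tau^{c_0}$.

Let $s$ be the constant section of degree zero obtained from $1\in M_\emptyset$ by contracting the blocks of $\bigcup_rQ_r$ with their $f_j$. Then $\nabla s=0$, and

$$F_L\cdots F_1s=\nabla(Hs)+O^*(\tau),\qquad Hs=O^*(\tau^{-4L-2}).\tag{6}$$

By Lemma 3.3(a), the left side is a constant equal to $f(\mathcal T)+O^*(\eta_1)$.

We remove $\nabla(Hs)$ by integration. Let $\Omega$ be the invariant area form of mass one on $\mathbb P^1$. The coordinates $\sigma_0,\sigma_1$ are sections of $\mathcal O(1)$. The canonical bundle is $\mathcal O(-2)$ and $H^1(\mathbb P^1,\mathcal O(-1))=0$. Hence there are fixed smooth $(1,0)$-forms $\vartheta_0,\vartheta_1$ with values in $\mathcal O(1)$ such that $\bar\partial\vartheta_i=\sigma_i\Omega$.

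Define a form-valued morphism $\Theta_r$ from the $r$-th factor to $[Q_r]$. It is $\Omega$ on $[Q_r]$, and $\pm(\vartheta_0a_r+\vartheta_1b_r)$ on $[\emptyset]\otimes\mathcal O(-1)$. By Stokes' theorem, one choice of sign gives $\int\Theta_r\wedge\nabla(\cdot)=0$ formally.

Let $\Psi$ be integration against the realization of $\Theta=\bigotimes_r\Theta_r$. By Stokes' theorem and the Leibniz rule, the formal vanishing for $\Theta$ reduces to a pointwise identity between $\bar\partial\Theta$ and $\Theta D$. After realization this identity holds up to $O^*(\eta_1)$. So for all smooth $y$,

$$|\Psi(y)|\lesssim\|y\|_\infty,\qquad|\Psi(\nabla y)|\lesssim\eta_1\|y\|_\infty.$$

Moreover, $\Psi$ returns the value of a constant section of degree zero. Applying $\Psi$ to (6) gives $|f(\mathcal T)|\lesssim\tau$. $\square$

## 4 KRSPAN: Relative-Error CP Approximation

The algorithm has two phases. The first applies Theorem 3.2 recursively and reaches a quasi-polynomial approximation factor. The second samples further components to bring the factor down to $1+\epsilon$.

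### 4.1 Stable Spanning Sets

**Theorem 4.1.** *Given $\mathcal T$ and $R$, an efficient randomized algorithm finds a set $\mathcal S$ of $\lesssim1$ rank-one tensors with the following property. Suppose $\|\mathcal T\|\le1$ and $\operatorname{tail}_R(\mathcal T)\le\eta$, where $0<\eta\le1$. Then with probability at least $0.99$, some $\mathcal T'\in\operatorname{span}\mathcal S$ satisfies*

$$\|\mathcal T-\mathcal T'\|\lesssim\eta,\qquad\|\mathcal T'\|_*\lesssim\eta^{-\text{polylog}}.$$

*Proof.* Let $G=\lceil1/c\rceil$. If there are fewer than $GK$ modes, output the standard basis, which has $\lesssim1$ elements. Otherwise split the modes into $G$ groups of $K$ blocks, with all blocks of nearly equal size.

We first improve the error $\eta^c$ to $\eta$. Let $u_{g\alpha}$, for $\alpha\le R$, be the top singular vectors of group $g$, with singular values $s_{g\alpha}>0$. Each $s_{g\alpha}u_{g\alpha}$ is a unit contraction of $\mathcal T$, so $\operatorname{tail}_R(u_{g\alpha})\le\eta/s_{g\alpha}$. Run the algorithm of Theorem 3.2 polylog many times on each $u_{g\alpha}$. Let $Z_j$ be the union of the outputs for block $j$, and let $\mathbf P_j$ be an $\eta$-cover of $Z_j$.

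Up to error $\sqrt G\eta$, the tensor $\mathcal T$ is a combination of at most $R^G$ terms $\bigotimes_gu_{g\alpha_g}$. The coefficient of a term has modulus at most $s=\min_gs_{g\alpha_g}$. If $s\le\eta$, the term has norm at most $\eta$. Otherwise, by Theorem 3.2, its image under $\bigotimes_j(\mathbf I-\mathbf P_j)$ has norm $\lesssim s(\eta/s)^{cG}\le\eta$. Expanding this product of projectors gives

$$\mathcal T=\sum_{\emptyset\ne J\subseteq[GK]}(-1)^{|J|+1}\mathbf P_J\mathcal T+O^*(\eta),\qquad\mathbf P_J=\bigotimes_{j\in J}\mathbf P_j.\tag{7}$$

We choose the covers, which are needed only in the analysis, as follows. Let $r=\dim\operatorname{span}Z_j$. Let the columns of $\mathbf B$ be a basis of largest volume among the unit rank-one tensors in this span. By Cramer's rule, every such tensor has coefficients of modulus at most 1 in this basis. Let $\mathbf P_j$ project onto the left singular vectors of $\mathbf B$ with singular value at least $\eta/\sqrt r$. This is an $\eta$-cover. Every unit vector in its range lies in $\operatorname{span}Z_j$ and has nuclear norm at most $r/\eta$.

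For each $J$, the truncated SVD across $J$ writes $\mathcal T$ as $\sum_{\alpha\le R}u_{J\alpha}\otimes\mathcal T_{J\alpha}$, up to error $\eta$. Here $u_{J\alpha}$ is a unit vector and $\mathcal T_{J\alpha}$ is a unit contraction of $\mathcal T$. So $\mathcal T_{J\alpha}$ satisfies the hypotheses with the same $\eta$. Recurse on it to obtain $\mathcal S_{J\alpha}$, and output

$$\mathcal S=\bigcup_{J,\alpha}\Big(\bigotimes_{j\in J}Z_j\Big)\otimes\mathcal S_{J\alpha}.$$

Substituting the recursive approximations into (7) defines $\mathcal T'$. Note that $\|\mathbf P_Ju_{J\alpha}\|\le1$ and $\|\mathbf P_Ju_{J\alpha}\|_*\lesssim\eta^{-GK}$.

Each level removes at least a $1/(2GK)$ fraction of the modes, so the depth is polylog. Each level multiplies the number of calls, the size of $\mathcal S$ and the error bound by $O^*(1)$. It multiplies the nuclear norm bound by $O^*(\eta^{-GK})$. This gives the stated bounds. There are $\lesssim1$ calls in total, so polylog many repetitions make all of them succeed with probability $0.99$. $\square$

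### 4.2 Sampling a Correlated Component

**Lemma 4.2.** *Let $0<\delta\le1$, and suppose $\|\mathcal Y\|_\sigma\ge\delta\|\mathcal Y\|>0$. There are $A=\exp(O(\log^{O(1)}(2dn/\delta)))$ and a randomized procedure, polynomial in the input size and $\log(2/\delta)$, that outputs a unit rank-one tensor $v$. With probability at least $1/A$, it satisfies $|\langle v,\mathcal Y\rangle|\ge\|\mathcal Y\|/A$.*

*Proof.* Let $\|\mathcal Y\|=1$, and fix unit vectors $z_i$ with $|\langle\bigotimes_iz_i,\mathcal Y\rangle|\ge\delta$. For a set $B$ of modes and unit vectors $y_i$, write

$$z_B=\bigotimes_{i\in B}z_i,\qquad D_B(y)=\sum_{i\in B}\big(1-|\langle y_i,z_i\rangle|^2\big).$$

Fix a small absolute constant $\kappa>0$. Call $B$ *clean* in a tensor $\psi$ if contracting $\psi$ with $\bar z_B$ keeps at least a $1-\kappa$ fraction of its squared norm. Subsets of clean sets are clean.

*Decoding a clean set.* We compute $y$ with $D_B(y)\le1/8$. The top left singular vector $u$ of $\psi_{(B)}$ is within $O(\sqrt\kappa)$ of $z_B$, up to phase. If $|B|=1$, output $u$.

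Otherwise decode the two halves of $B$ recursively. This gives $D_B(y)\le1/4$, and hence $|\langle y_B,z_B\rangle|^2\ge3/4$. Now take one parallel ALS step: contract $u$ with $\bar y$ on all modes but $i$, and divide by $\langle y_B,u\rangle$. The result is $y_i+t_i$ with $t_i\perp y_i$. With $z_B$ in place of $u$, it would be a multiple $y_i+t_i^*$ of $z_i$.

Before the division, the vectors $t_i$ are mutually orthogonal components of $u$. Hence $\sum_i\|t_i-t_i^*\|^2=O(\kappa)$. The vectors $y_i+t_i$ have norm at least 1, so after normalization they have $D_B=O(\kappa)\le1/8$.

*Making a set clean.* Let $k=\lceil C\log(2/\delta)\rceil$ for a large constant $C$. While more than $k$ modes are undecoded, split them into $k$ nearly equal sets $B_1,\dots,B_k$. Put $\psi_0=\mathcal Y$, and obtain $\psi_j$ by contracting $B_j$ in $\psi_{j-1}$ with a standard complex Gaussian functional. Only its restriction to the column space of that unfolding needs to be sampled. Choose $j$ uniformly, and decode $B_j$ in $\psi_{j-1}$.

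Let $p_j$ be the fraction of $\|\psi_j\|^2$ kept by contracting $B_{j+1},\dots,B_k$ with $\bar z$. Then $p_0\ge\delta^2$. Suppose that $B_j$ is not clean in $\psi_{j-1}$. Write $\psi_j=g\psi'+\psi''$, where $g$ is the Gaussian coordinate along $\bar z_{B_j}$. Then

$$\|\psi'\|^2\le(1-\kappa)\|\psi_{j-1}\|^2,\qquad\mathbb E\|\psi''\|^2\le\|\psi_{j-1}\|^2,$$

and $\psi''$ is symmetrically distributed and independent of $g$. With constant probability, three things hold: $|g|\ge20/\kappa$, $\|\psi''\|\le2\|\psi_{j-1}\|$, and adding $\psi''$ does not decrease the numerator of $p_j$. In that event $p_j\ge(1+\kappa/2)p_{j-1}$.

Since $p_j\le1$, this cannot happen $k$ times. So with probability at least $e^{-O(k)}/k$, the chosen set is clean.

*Output.* The process ends after $O(k\log2d)$ stages. Give the remaining modes arbitrary unit vectors. With probability at least $e^{-O(k^2\log2d)}$, we then have $D_{[d]}(y)=O(k\log2d)$.

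Extend each $y_i$ to an orthonormal basis, and expand $z_{[d]}$ in the product basis. Under the squared coefficients, the number of factors different from $y_i$ is a sum of independent Bernoulli variables with mean $D_{[d]}(y)$. For some $k'=O(k\log2d)$, the basis tensors with more than $k'$ such factors carry norm at most $\delta/2$. So $\mathcal Y$ has norm at least $\delta/2$ on the other basis tensors. There are at most $(2dn)^{k'}$ of these, and we output one uniformly at random. $\square$

### 4.3 Approximation Guarantees

---

**Algorithm 1** KRSPAN$(\mathcal T,R,\epsilon)$

1. Project each mode in turn onto its top $R+\lceil dR/\epsilon\rceil$ singular vectors, and work in the reduced space.
2. Compute the set $\mathcal S$ of Theorem 4.1 for the normalized tensor.
3. Repeat $\exp(\mathrm{polylog}(dR/\epsilon))$ times: compute the least squares residual $\mathcal Y$ against $\mathcal S$, draw $v$ from $\mathcal Y$ by Lemma 4.2, and add $v$ to $\mathcal S$. Stop early if $\mathcal Y=0$.
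4. Return the least squares fit in the span of $\mathcal S$.

---

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for every $\mathcal T\in(\mathbb C^n)^{\otimes d}$, $R\ge1$ and $0<\epsilon<1$. Put $\Phi=\exp(C\log^C(2dR/\epsilon))$. In time $\Phi\cdot(n\operatorname{nnz}(\mathcal T))^{O(1)}$, Algorithm 1 with accuracy $\epsilon/C$ returns a CP decomposition $\widehat{\mathcal T}$ with at most $\Phi$ components. With probability at least $0.9$,*

$$\|\mathcal T-\widehat{\mathcal T}\|\le(1+\epsilon)\,\mathrm{OPT}_R(\mathcal T).$$

*Proof.* We show that accuracy $\epsilon$ gives the factor $1+O(\epsilon)$.

*Step 1.* Let $\mathbf P$ be one of the projections, of rank $n'=R+\lceil dR/\epsilon\rceil$. Let $s_j$ be the singular values of that mode, and let $\mathcal L$ attain $\mathrm{OPT}_R(\mathcal T)$. The Eckart-Young theorem, applied to $(\mathbf I-\mathbf P)\mathcal T$, gives

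$$\|\mathcal T-\mathbf P\mathcal T\|^2+\|\mathbf P\mathcal T-\mathbf P\mathcal L\|^2\le\|\mathcal T-\mathcal L\|^2+\sum_{j=n'+1}^{n'+R}s_j^2\le(1+\epsilon/d)\,\mathrm{OPT}_R(\mathcal T)^2.$$

Also $\operatorname{tail}_R(\mathbf P\mathcal L)=0$. Iterating, the reduced tensor $\mathcal T_0$ satisfies

$$\|\mathcal T-\mathcal T_0\|^2+\mathrm{OPT}_R(\mathcal T_0)^2\le e^\epsilon\,\mathrm{OPT}_R(\mathcal T)^2.$$

The difference $\mathcal T-\mathcal T_0$ is orthogonal to the reduced space. So it suffices to treat $\mathcal T_0$, and we may assume $n=O(dR/\epsilon)$. Write $\mathrm{OPT}=\mathrm{OPT}_R(\mathcal T)=\|\mathcal T-\mathcal L\|$. Each $\Phi_i$ below is $\exp(\mathrm{polylog}(dR/\epsilon))$ and depends only on $d,R,\epsilon$.

*Step 2.* Let $\mathcal T_1$ be the residual after this step. Since $\operatorname{tail}_R(\mathcal T)\le\mathrm{OPT}$, Theorem 4.1 gives $\|\mathcal T_1\|\le\Phi_1\mathrm{OPT}$ with probability $0.99$. If $\mathrm{OPT}=0$, let $\eta$ decrease to zero. The algorithm does not depend on $\eta$, so $\mathcal T_1=0$ with probability $0.99$ and we are done.

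*Step 3.* Put $\mathcal L_1=\mathcal L-(\mathcal T-\mathcal T_1)$. Its unfoldings have rank at most $R+|\mathcal S|$. It satisfies $\|\mathcal T_1-\mathcal L_1\|=\mathrm{OPT}$ and $\|\mathcal L_1\|\le(\Phi_1+1)\mathrm{OPT}$.

Apply Theorem 4.1 to $\mathcal L_1/((\Phi_1+1)\mathrm{OPT})$, with rank $R+|\mathcal S|$ and $\eta=1/\Phi_2$ small enough. This shows that there exists $\mathcal L_2$ with

$$\|\mathcal T_1-\mathcal L_2\|\le(1+\epsilon)\mathrm{OPT},\qquad\|\mathcal L_2\|_*\le\Phi_3\,\mathrm{OPT}.$$

Every later residual $\mathcal Y$ is orthogonal to $\mathcal T_1-\mathcal Y$. Hence

$$\|\mathcal Y\|^2=\langle\mathcal Y,\mathcal T_1\rangle\le(1+\epsilon)\,\mathrm{OPT}\,\|\mathcal Y\|+\Phi_3\,\mathrm{OPT}\,\|\mathcal Y\|_\sigma.$$

While $\|\mathcal Y\|>(1+2\epsilon)\mathrm{OPT}$, this forces $\|\mathcal Y\|_\sigma\ge(\epsilon/\Phi_3)\|\mathcal Y\|$. Use Lemma 4.2 with $\delta=\epsilon/\Phi_3$. Given the past, a round then multiplies $\|\mathcal Y\|^2$ by at most $1-\Phi_4^{-2}$, with probability at least $1/\Phi_4$. No round increases it.

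The residual starts at no more than $\Phi_1\mathrm{OPT}$. So after $O(\Phi_4^3\log2\Phi_1)$ rounds, it is at most $(1+2\epsilon)\mathrm{OPT}$ with probability $0.99$. Each residual is a sum of at most $\operatorname{nnz}(\mathcal T)+\Phi$ rank-one terms, which gives the time bound. $\square$

### 4.4 Extensions

**Real Decompositions** If $\mathcal T$ is real, taking the real part of $\widehat{\mathcal T}$ does not increase the error. For real vectors $x_i,y_i$, the tensor $\bigotimes_i(x_i+ty_i)$ has degree $d$ in $t$. Its value at $t=\sqrt{-1}$ is therefore a combination of $d+1$ real rank-one tensors. So Theorem 4.3 also holds over $\mathbb R$.

**Other Inputs and Benchmarks** The proofs use only that the input is a sum of rank-one terms, so they also apply to compressing a long CP decomposition. The benchmark $\mathrm{OPT}_R$ allows all limits of rank-$R$ tensors. The guarantee therefore covers the degenerate cases in which no best rank-$R$ approximation exists.

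## 5 Related Works

The sampling method of Cheng, Peng, Perros and Liu [8] bounds the leverage scores of a Khatri-Rao product by products of the scores of its factors. Larsen and Kolda [16] developed it for large sparse tensors. Bharadwaj et al. [5] sample the exact scores in time polynomial in the order. These results control a single regression, with the other factors held fixed.

The closest work is that of Song, Woodruff and Zhong [20]. They obtain relative error with rank $O((R/\epsilon)^{d-1})$, or with rank $R$ in time exponential in $R^2/\epsilon$. Mahankali, Woodruff and Zhang [17] achieve polynomial dependence on the order when the output is a tensor train rather than a CP decomposition. For exactly low-rank inputs, the algorithms of [6, 18] find shortest decompositions, in time at least exponential in the rank. At rank one, Bakshi et al. [1] find a nearly closest product state with additive error. To our knowledge, no earlier relative-error CP algorithm has both rank and time quasi-polynomial in $d$ and $R$.

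Structural questions of a similar kind have also been studied. Shpilka [19] bounds the Waring rank of a form of border rank $R$ by $d\,R^{O(\sqrt R)}$. Florido-Llinàs et al. [13] show that tensors with low rank across all cuts are short sums of products, under further assumptions such as translation invariance.

Several ideas in the proofs come from elsewhere. Section 3.4 uses Beilinson's description of complexes on $\mathbb P^1$ [4] and resembles Taylor's functional calculus [21]. Lemma 3.4 is a quantitative form of the ghost lemma [15]. The count in Lemma 3.5 is modelled on the Eakin-Sathaye theorem [12]. Lemma 3.7 combines the swap patterns of the product test [14] with a tensor scaling iteration [7]. In Lemma 4.2, the Gaussian contractions are related to the reweighting of [2], and the divide-and-conquer refinement follows the high-fidelity algorithm of [1]. Step 3 of Algorithm 1 is orthogonal greedy approximation [3].

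## 6 Discussion

A relative-error CP decomposition does not require cost exponential in the order or in the rank. The number of components is also independent of the noise level, the mode lengths and the conditioning of the factors.

The result is theoretical, and we report no experiments. The constant $C$ is large and has not been optimized. The rank bound improves on [20] only once $d$ exceeds a polylogarithm of $R/\epsilon$. The algorithm is stable under noise in its input, but we have not analyzed rounding errors or bit complexity. It remains open whether rank and time polynomial in $dR/\epsilon$ are possible, and whether the dependence on the input size can be made linear, for example with the sampling methods of [5, 8].

## References

[1] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *STOC*, 2025.

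[2] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

[3] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 2008.

[4] A. A. Beilinson. Coherent sheaves on $\mathbb P^n$ and problems of linear algebra. *Functional Analysis and Its Applications*, 1978.

[5] V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In *NeurIPS*, 2023.

[6] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In *STOC*, 2021.

[7] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. In *FOCS*, 2018.

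[8] D. Cheng, R. Peng, I. Perros, and Y. Liu. SPALS: Fast alternating least squares via implicit leverage scores sampling. In *NIPS*, 2016.

[9] M. Christandl, N. Schuch, and A. Winter. Entanglement of the antisymmetric state. *Communications in Mathematical Physics*, 2012. arXiv:0910.4151.

[10] L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

[11] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.

[12] P. Eakin and A. Sathaye. Prestable ideals. *Journal of Algebra*, 1976.

[13] M. Florido-Llinàs, Á. M. Alhambra, R. Trivedi, N. Schuch, D. Pérez-García, and J. I. Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541.

[14] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 2013.

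[15] G. M. Kelly. Chain maps inducing zero homology maps. *Proc. Cambridge Philos. Soc.*, 1965.

[16] B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM J. Matrix Anal. Appl.*, 2022.

[17] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. In *ITCS*, 2024.

[18] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. arXiv:2209.04177.

[19] A. Shpilka. Improved debordering of Waring rank. arXiv:2502.03150.

[20] Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In *SODA*, 2019.

[21] J. L. Taylor. The analytic-functional calculus for several commuting operators. *Acta Mathematica*, 1970.
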